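\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\proof}{\par\noindent{\bf Proof: }}
\newcommand{\QED}{\hfill$\blacksquare$\par\medskip}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cB}{{\cal B}}
\newcommand{\Cn}{{\cal C}n}
\newcommand{\Mod}{{\rm Mod}}
\newcommand{\cl}{{\rm cl}\,}

\title{Expansion and relational contraction\\ in languages smaller than the continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a compact classical logic with fewer than $2^{\aleph_0}$ formulas, whose models are its maximal consistent theories. One postulate, Separation, together with Distributivity, is shown to characterize the operations on finite sets of premises that are defined by a choice function satisfying Contraction, Coherence and Expansion or, equivalently, by a binary relation on the models. Definability preservation is not assumed. For the same logics, this yields an axiomatization of the relational partial meet contractions of Alchourr\'on, G\"ardenfors and Makinson. The bound is exact: on $2^{\aleph_0}$ or more propositional variables, no set of first-order postulates characterizes either family.
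\end{abstract}

\section{Introduction}

Lehmann~\cite{LehSem} described nonmonotonic deduction by means of a choice function $f$ on sets of models. The set $\cC(A)$ of consequences of $A$ consists of the formulas true in all the models that $f$ chooses among those of $A$. He required three properties taken from Social Choice:
\[
\begin{array}{ll}
{\bf Contraction} & f(X)\subseteq X,\\[2pt]
{\bf Coherence} & Y\subseteq X\ \Rightarrow\ Y\cap f(X)\subseteq f(Y),\\[2pt]
{\bf Local\ Monotonicity} & f(X)\subseteq Y\subseteq X\ \Rightarrow\ f(Y)\subseteq f(X).
\end{array}
\]
In~\cite{LehExp} he asked for the logical meaning of a fourth:
\[
{\bf Expansion}\qquad f(X)\cap f(Y)\subseteq f(X\cup Y).
\]
This is the property that ties choice to preference. By Sen's theorem~\cite{Sen}, a choice function on a finite set satisfies Contraction, Coherence and Expansion exactly when it selects the minimal elements of a binary relation. Lehmann's answer is a connective-free form of a condition of Satoh~\cite{Satoh} and Freund~\cite{Freund}. In the presence of the classical connectives that condition reads
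\[
{\bf (E)}\qquad \cC(A\vee B)\subseteq\Cn(\cC(A)\cup\cC(B)),
\]
where $\Cn$ is the underlying monotonic logic and $A\vee B=\Cn(A)\cap\Cn(B)$.

This answer assumes that $f$ sends definable sets to definable sets. In an infinite language, however, the minimal models of a formula need not form a definable set, and (E) may then fail although $f$ satisfies Expansion; see Pino P\'erez and Uzc\'ategui~\cite{PU}. Schlechta~\cite{Schlechta} and Ben-Naim~\cite{BenNaim} have representation theorems that do without definability preservation, but these concern Coherence and smoothness, and do not isolate the contribution of Expansion.

The same difficulty is met in belief change. Alchourr\'on, G\"ardenfors and Makinson~\cite{AGM} introduced the partial meet contractions that are determined by a binary relation, and axiomatized those determined by a transitive one. Rott~\cite{Rott} axiomatized the whole family for logically finite theories, using the counterpart of (E). To our knowledge, no axiomatization has been given for an infinite language, even a countable one.

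Both questions are answered here by the following property, which we call Separation:
\[
{\bf (S)}\qquad
\begin{array}{l}
\mbox{if $c\in\cC(A\vee B)$, $c\notin\cC(A)$ and $c\notin\cC(B)$, then there is}\\
\mbox{a formula $d$ such that $c\vee d\notin\cC(A)$ and $c\vee\neg d\notin\cC(B)$.}
\end{array}
\]
A conclusion may follow from a disjunction without following from either disjunct. When this happens, (E) demands that the two disjuncts have no counterexample to $c$ in common. Separation only forbids them to have the same {\em unique} counterexample.

Our main results concern compact classical logics with fewer than $2^{\aleph_0}$ formulas. For finite sets of premises, (S) is then exactly what Expansion, or a binary relation, adds to Contraction and Coherence (Theorem~\ref{the:main}). It also completes the axiomatization of relational contraction (Theorem~\ref{the:agm}). For propositional calculi on $2^{\aleph_0}$ or more variables, no first-order postulates can replace it (Theorem~\ref{the:sharp}). Infinite sets of premises are treated in two cases: when they are drawn from a countable family (Theorems~\ref{the:complete} and~\ref{the:sound}), and when $\cC$ is cautiously monotonic and is already defined by a choice function satisfying Contraction and Coherence (Theorem~\ref{the:full}).

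Two points about the semantics should be kept in mind. First, distinct models will satisfy different sets of formulas. Without some such restriction Expansion adds nothing to the theory of preferential relations, since each of these is defined by a partial order on copies of models~\cite{KLM}. Secondly, as in~\cite{Sen} and~\cite{AGM}, a binary relation is not required to be transitive or smooth. We therefore do not characterize the injective preferential models studied in~\cite{Freund,PU,Zhu}, which have both properties.

\bigskip

We now fix the framework. The language $\cL$ is closed under the Boolean connectives. The operation $\Cn$ is a compact Tarski consequence operation that includes classical propositional logic and satisfies the deduction theorem. The set $\cM$ of {\em models} is the set of maximal consistent theories. We write $\widehat A$ or $\Mod(A)$ for the set of models of $A$, and $\overline X$ for the set of formulas true throughout $X$. The definable sets $\widehat A$ are the closed sets of Stone's topology on $\cM$. This topology is compact and Hausdorff, its clopen sets are the sets $\widehat a$ for $a\in\cL$, and they form a base. The closure of $X$ is $\cl X=\Mod(\overline X)$. A model $x$ is {\em isolated in} $X$ if $X\cap U=\{x\}$ for some clopen $U$. A {\em perfect} set is a nonempty closed set in which no model is isolated.

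A {\em domain} is a family $\cD$ of closed sets that contains all clopen sets and is closed under finite unions and intersections. An {\em operation} on $\cD$ assigns, to each $A$ with $\widehat A\in\cD$, a $\Cn$-closed set $\cC(A)\supseteq A$ that depends only on $\Cn(A)$. It is equivalent to give the function
\[
F(\widehat A)=\widehat{\cC(A)},
\]
which assigns to each $X\in\cD$ a closed subset of $X$. A function $f:2^{\cM}\to2^{\cM}$ {\em defines} $\cC$ if $\cC(A)=\overline{f(\widehat A)}$ whenever $\widehat A\in\cD$, that is, if
\begin{equation}\label{eq:def}
F(X)=\cl f(X)\qquad\mbox{for all } X\in\cD .
\end{equation}
A relation $\prec$ on $\cM$ defines $\cC$ if the function
\[
\min(X)=\{x\in X:\mbox{there is no $y\in X$ with $y\prec x$}\}
\]
does. An operation is {\em finitary} if its domain consists of the clopen sets only. A domain is {\em small} in either of the following cases:
\begin{itemize}
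\item it consists of the clopen sets, and $|\cL|<2^{\aleph_0}$;
\item it is countable.
\end{itemize}
The second case covers, for instance, all recursively enumerable sets of premises in the usual countable propositional and first-order languages.

Besides (S), we use three standard properties~\cite{Makinson}:
\[
\begin{array}{ll}
{\bf Distributivity} & \cC(A)\cap\cC(B)\subseteq\cC(A\vee B),\\[2pt]
{\bf Cut} & A\subseteq B\subseteq\cC(A)\ \Rightarrow\ \cC(B)\subseteq\cC(A),\\[2pt]
{\bf Cautious\ Monotonicity} & A\subseteq B\subseteq\cC(A)\ \Rightarrow\ \cC(A)\subseteq\cC(B).
\end{array}
\]
Distributivity says that $F(X\cup Y)\subseteq F(X)\cup F(Y)$. When $F(X)\subseteq Y\subseteq X$, Cut says that $F(X)\subseteq F(Y)$, and Cautious Monotonicity that $F(Y)\subseteq F(X)$. Property (E) says that $F$ itself satisfies Expansion. Separation says this for isolated models only.

\begin{lemma}\label{le:iso}
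Property {\rm (S)} holds iff, for all $X,Y\in\cD$, every model isolated both in $F(X)$ and in $F(Y)$ belongs to $F(X\cup Y)$.
\end{lemma}
\proof
Put $X=\widehat A$, $Y=\widehat B$ and $U=\widehat{\neg c}$. The hypothesis of (S) says that $U$ misses $F(X\cup Y)$ and meets both $F(X)$ and $F(Y)$. Distinct models are separated by a formula, so the conclusion says that there are $x\in F(X)\cap U$ and $y\in F(Y)\cap U$ with $x\neq y$. Thus (S) fails iff, for some $X$, $Y$, some clopen $U$ and some $x$,
\[
F(X)\cap U=F(Y)\cap U=\{x\},\qquad F(X\cup Y)\cap U=\emptyset .
\]
Since $F(X\cup Y)$ is closed, such a $U$ exists iff $x$ is isolated in $F(X)$ and in $F(Y)$ and lies outside $F(X\cup Y)$.
\QED

\bigskip

We begin with completeness. Assume that $\cD$ is small and that $\cC$ satisfies Cut, Distributivity and (S). By~(\ref{eq:def}), we must find dense subsets $f(X)$ of the sets $F(X)$ in such a way that Expansion holds. The isolated models of $F(X)$ have to be chosen, and (S) takes care of them. Everywhere else there will be so many models available that none need be used twice. The counting rests on a classical fact.

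\begin{lemma}\label{le:baire}
A perfect set $P$ is not covered by countably many sets nowhere dense in $P$ together with fewer than $2^{\aleph_0}$ further models.
\end{lemma}
\proof
Let $N_0,N_1,\ldots$ be nowhere dense in $P$. For each $n$, every nonempty relatively clopen subset of $P$ contains two disjoint nonempty relatively clopen sets that miss $N_n$. Splitting in this way for $n=0,1,\ldots$ gives a binary tree of closed sets. By compactness each branch has a nonempty intersection. These $2^{\aleph_0}$ intersections are pairwise disjoint and miss every $N_n$.
\QED

The function $F$ need not satisfy Coherence, but the exceptions are few. For $Y\subseteq X$ in $\cD$ put
\[
N(X,Y)=(F(X)\cap Y)\setminus F(Y).
\]

\begin{lemma}\label{le:coh}
The set $N(X,Y)$ is nowhere dense in $F(X)$. It is empty if $Y$ is clopen.
\end{lemma}
\proof
Let $U$ be a clopen set such that $F(X)\cap U\subseteq Y$. The set $Y'=Y\cup(X\setminus U)$ is in $\cD$, and $F(X)\subseteq Y'\subseteq X$. By Cut and Distributivity,
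\[
F(X)\subseteq F(Y')\subseteq F(Y)\cup(X\setminus U).
\]
Hence $U$ misses $N(X,Y)$. If $Y$ is clopen, take $U=Y$. In general, suppose that a nonempty set $F(X)\cap U$, with $U$ clopen, lies in the closure of $N(X,Y)$. It then lies in the closed set $Y$. So $U$ misses $N(X,Y)$, and also its closure, a contradiction.
\QED

The construction has two versions. In the first, put $[X]=\{X\}$ for $X\in\cD$. In the second, used only if $\cC$ satisfies Cautious Monotonicity, put
\[
[X]=\{X'\in\cD: F(X')=F(X)\}.
\]
In both versions $[X]$ is closed under binary unions. Indeed, in the second, if $X',X''\in[X]$ then $F(X'\cup X'')\subseteq F(X)\subseteq X'$ by Distributivity. Cut and Cautious Monotonicity then give $F(X'\cup X'')=F(X')$.

Call a model {\em exposed} if it is isolated in some $F(X)$. There are fewer than $2^{\aleph_0}$ pairs $(X,U)$ with $X\in\cD$ and $U$ clopen, and hence fewer than $2^{\aleph_0}$ exposed models. Well-order the pairs for which $F(X)\cap U$ is perfect. For each of them in turn, choose a {\em witness} $w(X,U)\in F(X)\cap U$ that is not exposed, differs from all earlier witnesses, and satisfies
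\begin{equation}\label{eq:wit}
w(X,U)\notin N(X',Y)\qquad\mbox{whenever $X'\in[X]$, $Y\in\cD$ and $Y\subseteq X'$.}
\end{equation}
By Lemma~\ref{le:coh}, the sets in~(\ref{eq:wit}) are nowhere dense in $F(X')=F(X)$, so their traces on $U$ are nowhere dense in $F(X)\cap U$. As $\cD$ is small, either they are all empty or there are countably many of them. Lemma~\ref{le:baire} therefore makes the choice possible.

To each model $x$ attach a subfamily of $\cD$:
\[
\cG_x=\left\{
\begin{array}{ll}
\{X\in\cD: x\mbox{ is isolated in }F(X)\} & \mbox{if $x$ is exposed,}\\{}
[X] & \mbox{if $x=w(X,U)$,}\\
\emptyset & \mbox{otherwise.}
\end{array}\right.
\]
Each $\cG_x$ is closed under binary unions. Only the exposed case remains to be checked. If $X,Y\in\cG_x$, then $x\in F(X\cup Y)$ by Lemma~\ref{le:iso}, and $x$ is isolated there because $F(X\cup Y)\subseteq F(X)\cup F(Y)$. Define, for any $Z\subseteq\cM$,
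\begin{equation}\label{eq:f}
f(Z)=\{x\in Z: Z\subseteq X\mbox{ for some }X\in\cG_x\}.
\end{equation}
Contraction and Coherence are immediate. Expansion follows from the closure of $\cG_x$ under unions.

Let us verify~(\ref{eq:def}). Suppose that $Y\in\cD$ and $x\in f(Y)$, say $x\in Y\subseteq X\in\cG_x$. Then $x\in F(X)$. Moreover $x\notin N(X,Y)$. For a witness this is~(\ref{eq:wit}). For an exposed model it holds because a model isolated in $F(X)$ lies in no nowhere dense subset of $F(X)$. Hence $x\in F(Y)$, and $f(Y)\subseteq F(Y)$.

Next, let a clopen set $U$ meet $F(Y)$. If some model is isolated in $F(Y)\cap U$, it is isolated in $F(Y)$ and so belongs to $f(Y)\cap U$. Otherwise $F(Y)\cap U$ is perfect, and $w(Y,U)\in f(Y)\cap U$. Thus $f(Y)$ is dense in $F(Y)$, and $f$ defines $\cC$.

Finally, consider the second version, and let $f(X)\subseteq Y\subseteq X$ with $X,Y\in\cD$. Since $Y$ is closed, $F(X)\subseteq Y$. Let $x\in f(Y)$, say $Y\subseteq X'\in\cG_x$. Then
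\[
F(X'\cup X)\subseteq F(X')\cup F(X)\subseteq X'\subseteq X'\cup X,
\]
so $F(X'\cup X)=F(X')$ by Cut and Cautious Monotonicity. In this version, membership of a set in $\cG_x$ depends only on its image under $F$. Hence $X'\cup X\in\cG_x$ and $x\in f(X)$. This establishes our first result.

\begin{theorem}\label{the:complete}
An operation on a small domain $\cD$ that satisfies Cut, Distributivity and {\rm (S)} is defined by a function $f:2^{\cM}\to2^{\cM}$ satisfying Contraction, Coherence and Expansion. If the operation also satisfies Cautious Monotonicity, $f$ can be taken to satisfy, in addition, Local Monotonicity for all $X,Y\in\cD$.
\end{theorem}

Soundness requires no restriction on size. Let $f$ satisfy Contraction, Coherence and Expansion on a domain $\cD$, and put $F(X)=\cl f(X)$. Contraction and Coherence give $f(X\cup Y)\subseteq f(X)\cup f(Y)$, and taking closures yields Distributivity. If $F(X)\subseteq Y\subseteq X$, Coherence gives $f(X)\subseteq f(Y)$, which yields Cut. Local Monotonicity, when it holds, gives the reverse inclusion and so Cautious Monotonicity. A model isolated in the closure of a set belongs to that set. A model isolated in $F(X)$ and in $F(Y)$ is therefore in $f(X)\cap f(Y)$ and, by Expansion, in $F(X\cup Y)$. With Lemma~\ref{le:iso} we obtain the converse of Theorem~\ref{the:complete}.

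\begin{theorem}\label{the:sound}
If $f$ satisfies Contraction, Coherence and Expansion on a domain $\cD$, the operation it defines on $\cD$ satisfies Cut, Distributivity and {\rm (S)}. If $f$ also satisfies Local Monotonicity on $\cD$, the operation satisfies Cautious Monotonicity.
\end{theorem}

For finitary operations, Distributivity is the rule Or of~\cite{KLM}, and the operations that satisfy it and Cautious Monotonicity are the {\em preferential} ones. In this case compactness turns the choice function into a relation.

\begin{theorem}\label{the:main}
Let $|\cL|<2^{\aleph_0}$ and let $\cC$ be a finitary operation. The following are equivalent:
\begin{enumerate}
\item $\cC$ satisfies Distributivity and {\rm (S)};
\item $\cC$ is defined by a function satisfying Contraction, Coherence and Expansion;
\item $\cC$ is defined by a binary relation on $\cM$.
\end{enumerate}
Moreover, $\cC$ is preferential and satisfies {\rm (S)} iff it is defined by a function as in condition 2 that satisfies Local Monotonicity on the clopen sets.
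\end{theorem}
\proof
The function $\min$ satisfies the three properties, so 3 implies 2. By Theorem~\ref{the:sound}, 2 implies 1. Assume 1. If $X$ and $Y$ are clopen and $F(X)\subseteq Y\subseteq X$, Distributivity gives $F(X)\subseteq F(Y)\cup(X\setminus Y)$, and so $F(X)\subseteq F(Y)$. Thus Cut holds and the construction above applies. In the manner of revealed preference~\cite{Richter}, put
\begin{equation}\label{eq:rel}
D_x=\cM\setminus\bigcup\cG_x,\qquad y\prec x\ \mbox{ iff }\ y\in D_x .
\end{equation}
A model $x$ of a clopen set $Z$ is minimal in $Z$ iff $Z\subseteq\bigcup\cG_x$. The members of $\cG_x$ are open, $\cG_x$ is closed under unions, and $Z$ is compact. So this happens iff $Z$ lies in one member of $\cG_x$. Hence $\min(Z)$ is the set $f(Z)$ of~(\ref{eq:f}), and 3 holds. The last assertion follows from the second halves of Theorems~\ref{the:complete} and~\ref{the:sound}.
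\QED

In a logically finite language, every member of a set of models is isolated in it, so (S) is equivalent to (E) and the known result is recovered. At the other extreme, let $\Cn$ be provability in Peano arithmetic and suppose that every $\cC(a)$ is recursively enumerable. By the G\"odel--Rosser theorem, no $\cC(a)$ becomes complete and consistent on adding one formula. No model is exposed, (S) holds automatically, and Distributivity alone guarantees a defining relation.

\bigskip

We turn to contraction, and first recall the definitions of~\cite{AGM}. Let $K=\Cn(K)$, and let $K\bot a$ be the family of maximal subsets of $K$ that do not imply $a$. A {\em partial meet contraction} of $K$ has $K-a=K$ for $a\in\Cn(\emptyset)$. For any other $a$, it has $K-a=\bigcap\gamma(K\bot a)$, where $\gamma(K\bot a)$ is a nonempty subfamily of $K\bot a$. It is {\em relational} if $\gamma$ can be taken of the form
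\[
\gamma(K\bot a)=\{T\in K\bot a: T'\leq T\mbox{ for all }T'\in K\bot a\}
\]
for a single binary relation $\leq$ on the subsets of $K$. It is proved in~\cite{AGM} that the partial meet contractions are the functions satisfying six {\em basic postulates}:
\begin{itemize}
\item $K-a$ is closed under $\Cn$;
\item $K-a\subseteq K$;
\item if $a\notin K$ then $K-a=K$;
\item if $a\notin\Cn(\emptyset)$ then $a\notin K-a$;
\item if $\Cn(a)=\Cn(b)$ then $K-a=K-b$;
\item $K\subseteq\Cn((K-a)\cup\{a\})$.
\end{itemize}
The two further postulates we need are the seventh postulate of~\cite{AGM} and the translation of Separation:
\[
{\bf Overlap}\qquad (K-a)\cap(K-b)\subseteq K-(a\wedge b),
\]
\[
{\bf (S^-)}\qquad
\begin{array}{l}
\mbox{if $c\in K-(a\wedge b)$, $c\notin K-a$ and $c\notin K-b$, then there is}\\
\mbox{a formula $d$ such that $c\vee d\notin K-a$ and $c\vee\neg d\notin K-b$.}
\end{array}
\]

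Let $-$ satisfy the basic postulates. Associate with it the finitary operation given by $F(\widehat{\neg a})=\Mod(K-a)\cap\widehat{\neg a}$. The postulates imply that $F(X)\neq\emptyset$ if $X\neq\emptyset$, that $F(X)=X\cap\widehat K$ if $X$ meets $\widehat K$, and that
\begin{equation}\label{eq:harper}
\Mod(K-a)=\widehat K\cup F(\widehat{\neg a}).
\end{equation}
Conversely, for any $F$ with the first two properties, (\ref{eq:harper}) defines a contraction that satisfies the basic postulates and has $F$ as its associated operation.

Since $F(X)\cap\widehat K=X\cap\widehat K$ for every clopen $X$, Equation~(\ref{eq:harper}) shows that Overlap is equivalent to Distributivity. By the argument of Lemma~\ref{le:iso}, $({\rm S}^-)$ fails iff some model is isolated in sets $\widehat K\cup F(X)$ and $\widehat K\cup F(Y)$ and lies outside $\widehat K\cup F(X\cup Y)$. Such a model is not in $\widehat K$. Neither is a model that violates the condition of Lemma~\ref{le:iso} for $F$. As $\widehat K$ is closed, adding it to a set does not affect the isolation of models outside $\widehat K$. Hence $({\rm S}^-)$ is equivalent to (S).

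It remains to compare the two kinds of relation. If $a\notin K$, then $K\bot a=\{K\}$. If $a\in K$, then $K\bot a$ consists of the theories $K\cap x$ with $x\in\widehat{\neg a}$, as Grove~\cite{Grove} observed. The map $x\mapsto K\cap x$ is injective outside $\widehat K$, because $\Mod(K\cap x)=\widehat K\cup\{x\}$. For a nonempty set $Z$ of models, the theory $\bigcap_{x\in Z}(K\cap x)$ has $\widehat K\cup\cl Z$ as its set of models.

Suppose that $\leq$ determines the contraction. Put $y\prec x$ iff $x\notin\widehat K$ and either $y\in\widehat K$ or $K\cap y\not\leq K\cap x$. If $\widehat{\neg a}$ meets $\widehat K$, its minimal models are those in $\widehat K$. If it is nonempty and misses $\widehat K$, they are the $x\in\widehat{\neg a}$ with $K\cap x\in\gamma(K\bot a)$. In both cases their closure is $F(\widehat{\neg a})$, so $\prec$ defines the associated operation.

Suppose instead that $\prec$ defines the associated operation. Let $T'\leq T$ hold for all subsets of $K$, except when $T'=K\cap y$ and $T=K\cap x$ with $x,y\notin\widehat K$ and $y\prec x$. For $a\notin K$ this relation selects $K$. For $a\in K\setminus\Cn(\emptyset)$ it selects the theories $K\cap x$ with $x\in\min(\widehat{\neg a})$. There is at least one, since $F(\widehat{\neg a})\neq\emptyset$, and their intersection is $K-a$ by~(\ref{eq:harper}).

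So, in a language of any size, the contraction is relational iff its associated operation is defined by a relation. Theorem~\ref{the:main} now gives the axiomatization.

\begin{theorem}\label{the:agm}
Let $|\cL|<2^{\aleph_0}$ and let $K$ be any theory. A function $a\mapsto K-a$ is a relational partial meet contraction of $K$ iff it satisfies the six basic postulates, Overlap and $({\rm S}^-)$.
\end{theorem}

On a finite set, a relation that gives nonempty choices is acyclic. One may ask when cycles can be avoided in Theorem~\ref{the:main}. Let $\cC$ satisfy the conditions of that theorem, and use the first version of the construction. With $D_x$ as in~(\ref{eq:rel}), put
\[
y\ll x\quad\mbox{iff}\quad\mbox{$x$ is exposed and $y$ is isolated in $D_x$.}
\]
This relation depends on $\cC$ alone, and not on the choice of witnesses.

Every relation $\prec$ that defines $\cC$ includes $\ll$. To see this, let $x$ be exposed. It is minimal in each member of $\cG_x$, so all its predecessors lie in $D_x$. Fix $X\in\cG_x$, and let $U$ be a clopen set that contains no predecessor of $x$. Then $x\in\min(X\cup U)\subseteq F(X\cup U)$. By Lemma~\ref{le:coh}, $F(X\cup U)\cap X\subseteq F(X)$, so $x$ is isolated in $F(X\cup U)$. Hence $X\cup U\in\cG_x$, and $U$ misses $D_x$. The predecessors of $x$ are thus dense in $D_x$, and they include every model isolated in $D_x$.

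Assume now that no model is isolated in $\cM$. We show that $\ll$ is the only source of cycles. The set $W$ of exposed models and witnesses has fewer than $2^{\aleph_0}$ elements. By Lemma~\ref{le:baire}, we may choose distinct models $z(n,U)\in U\setminus W$, for all natural numbers $n$ and all nonempty clopen $U$. Put $z(n,U)$ into a set $Z_n$, and put the remaining models outside $W$ into $Z_0$. This partitions $\cM\setminus W$ into dense sets $Z_0,Z_1,\ldots$ Let $y\prec' x$ hold in the following three cases:
\[
y\ll x;\qquad x\in W\mbox{ and }y\in D_x\setminus W;\qquad x\in Z_n\mbox{ and }y\in Z_{n+1}\mbox{ for some $n$.}
\]

For every $x$, the $\prec'$-predecessors of $x$ form a dense subset of $D_x$. If $x\notin W$ this is clear, since $D_x=\cM$. Let $x\in W$, and let a clopen set $U$ meet $D_x$. If $D_x\cap U$ is perfect, it contains a model outside $W$. If some $y$ is isolated in it, then $D_x$ is not clopen, so $x$ is not a witness, and $y\ll x$.

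It follows that $\prec'$ and the relation~(\ref{eq:rel}) have the same minimal models in every clopen set, so $\prec'$ defines $\cC$. No cycle of $\prec'$ meets any $Z_n$, since all predecessors of a member of $Z_n$ lie in $Z_{n+1}$. Inside $W$ the relations $\prec'$ and $\ll$ agree. We have reached the following conclusion.

\begin{theorem}\label{the:acyclic}
Let $|\cL|<2^{\aleph_0}$, and assume that no model is isolated in $\cM$, as is the case for a propositional calculus on infinitely many variables. A finitary operation is defined by an acyclic (respectively, asymmetric) relation iff it satisfies Distributivity and {\rm (S)} and its relation $\ll$ is acyclic (respectively, asymmetric).
\end{theorem}

The condition on $\ll$ is not redundant, even for contractions. In the calculus on $\aleph_0$ variables, take distinct models $u,v,w_0,w_1,\ldots$ with the $w_n$ dense. Put $u\prec v\prec u$, put $w_m\prec w_n$ for $m<n$, put $w_0$ below every other model, and put $x\prec x$ for each model $x$ not listed. Every nonempty clopen set has a finite nonempty set of minimal models, so $F=\min$. Equation~(\ref{eq:harper}) gives a relational contraction of the theory $K=w_0$. Here $D_u=\{v,w_0\}$ and $D_v=\{u,w_0\}$, so $u\ll v\ll u$. A connected relation $\leq$ would translate, as above, into an asymmetric $\prec$. This contraction is therefore relational, but is determined by no connected relation.

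\bigskip

The bound on $\cL$ entered only through Lemma~\ref{le:baire}, and one might hope to remove it by adding postulates. We show that this cannot be done. View a finitary operation as a first-order structure: the Boolean algebra of formulas modulo equivalence, with the binary relation $b\in\cC(a)$. For a contraction use the relations $b\in K$ and $b\in K-a$ instead. A {\em first-order postulate} is a first-order sentence about this structure. All the postulates in Theorems~\ref{the:main} and~\ref{the:agm} are of this kind, and so is the finitary form of (E).

Let $I$ be an infinite set of infinite binary sequences. Let $V$ be a set of propositional variables consisting of $r$, $t$, the $p_n$ for $n\in\omega$, the $q_s$ for $s\in I$, and infinitely many others, called {\em idle}. Identify a model with the set of variables it makes true, and put
\[
\begin{array}{c}
x_s=\{p_n:s(n)=1\}\quad(s\in2^\omega),\qquad y_s=\{r,q_s\}\quad(s\in I),\\[3pt]
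y=\{r\},\qquad z=\{t\},\qquad k=\{r,t\},\\[3pt]
P=\{x_s:s\in2^\omega\},\qquad R=\{y_s:s\in I\},\qquad Q=R\cup\{y,z\}.
\end{array}
\]
The set $P$ is perfect and $Q$ is closed. Consider a partially ordered set of states labelled by models, with four layers.
\begin{enumerate}
\item One state, labelled $k$, lies below all others.
\item There is one state for each model in $Q$.
\item For each $s\in2^\omega$ there is a {\em first} state labelled $x_s$, whose predecessors in layer 2 are the members of $R$. For each $s\in I$ there is also a {\em second} state labelled $x_s$, whose predecessors in layer 2 are $z$ and the members of $R\setminus\{y_s\}$.
\item There is one state for each remaining model, above all states of the first three layers.
\end{enumerate}
States in the same layer are incomparable. For clopen $X$, let $F(X)$ be the set of labels of the minimal states among those labelled in $X$. Explicitly, $F(X)=\{k\}$ if $k\in X$, and $F(X)=X$ if $X$ misses $P\cup Q\cup\{k\}$. In the remaining case,
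\begin{equation}\label{eq:ex}
F(X)=(X\cap Q)\ \cup\ \left\{
\begin{array}{ll}
X\cap P & \mbox{if $X\cap R=\emptyset$,}\\
X\cap\{x_s\} & \mbox{if $X\cap R=\{y_s\}$ and $z\notin X$,}\\
\emptyset & \mbox{otherwise.}
\end{array}\right.
\end{equation}
These sets are closed. Denote the resulting operation, viewed as a structure, by $\cB(V,I)$. It is preferential~\cite{KLM}, since the order has finite height.

Suppose first that $I$ is countable. Delete the first state labelled $x_s$ for every $s\in I$. This affects the labels of the minimal states only in the first line of~(\ref{eq:ex}), where at most countably many models are removed from $X\cap P$. By Lemma~\ref{le:baire} the closure is unchanged. Each model now labels exactly one state, so $\cB(V,I)$ is defined by a partial order on $\cM$.

Suppose next that $I=2^\omega$. Put $X=\Mod(\neg r)$ and $X_s=\Mod(\neg t\wedge(\neg r\vee q_s))$. Then
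\begin{equation}\label{eq:three}
F(X)=P\cup\{z\},\qquad F(X_s)=\{x_s,y_s\},\qquad F(X\cup X_s)=\{y_s,z\}.
\end{equation}
If $f$ defines the operation, then $f(X)$ contains some $x_s$. For this $s$, we have $x_s\in f(X_s)$ and $x_s\notin f(X\cup X_s)$. So no function satisfying Expansion defines $\cB(V,2^\omega)$. The equations~(\ref{eq:three}) also hold for countable $I$ and $s\in I$, where they illustrate the known failure of (E) for partial orders.

We claim that an operation of the second kind satisfies the same first-order postulates as one of the first kind. Let $I'\subseteq I$ be infinite. Let $V'\subseteq V$ consist of $r$, $t$, the $p_n$, the $q_s$ for $s\in I'$, and infinitely many idle variables. Then
\begin{equation}\label{eq:sub}
\cB(V',I')\mbox{ is a substructure of }\cB(V,I).
\end{equation}
Indeed, let $\pi$ restrict models to $V'$, and mark with a prime the objects defined over $V'$. Let $X'$ be clopen and $X=\pi^{-1}(X')$. The map $\pi$ sends each named model to its namesake, except that it sends $y_s$ to $y$ when $s\notin I'$. If $y\notin X'$, the sets $X$ and $X'$ contain $y_s$ for the same indices $s$. If $y\in X'$, both contain infinitely many $y_s$, because $X'$ depends on finitely many variables. So the same clause of the definition applies to $X$ and to $X'$, and $\pi(F(X))=F'(X')$. This proves~(\ref{eq:sub}).

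Now let $|V|=\kappa\geq2^{\aleph_0}$ and $I=2^\omega$. Start from a countable set $V'$ as above. Alternately pass to a countable elementary substructure of $\cB(V,2^\omega)$ containing all that has been obtained so far, and to a subalgebra, generated by countably many variables, that includes it. By~(\ref{eq:sub}), the union of this chain is an elementary substructure of the form $\cB(V_0,I_0)$, with $V_0$ and $I_0$ countable.

Add $\kappa$ new idle variables to $V_0$, obtaining $V_1$. By~(\ref{eq:sub}) again, $\cB(V_0,I_0)$ is a substructure of $\cB(V_1,I_0)$. Every permutation of the idle variables induces an automorphism of the larger structure. Given finitely many elements of the smaller structure and one element of the larger, some such automorphism fixes the former and carries the latter into the smaller structure. By the Tarski--Vaught test, the substructure is elementary.

Thus $\cB(V,2^\omega)$ and $\cB(V_1,I_0)$ are operations on $\kappa$ variables that satisfy the same first-order postulates. The second is defined by a relation, while the first is defined by no function satisfying Expansion. Both give partial meet contractions of the theory $K=k$, through~(\ref{eq:harper}). These contractions also satisfy the same first-order postulates, since $K=\cC({\bf true})$ and $K-a=K\cap\cC(\neg a)$. Only the second is relational. Together with Theorems~\ref{the:main} and~\ref{the:agm}, this determines the bound exactly.

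\begin{theorem}\label{the:sharp}
Let $\cL$ be the propositional calculus on $\kappa$ variables. Each of the following families is characterized by a set of first-order postulates iff $\kappa<2^{\aleph_0}$:
\begin{enumerate}
\item the finitary operations defined by a function satisfying Contraction, Coherence and Expansion;
\item the finitary operations defined by a binary relation on $\cM$;
\item the relational partial meet contractions.
\end{enumerate}
In particular, for $\kappa=\aleph_1$ such a characterization exists iff the continuum hypothesis fails.
\end{theorem}

There remains the setting of~\cite{LehExp}, in which every set of formulas may serve as premises. The domain then consists of all closed sets, and the counting argument is not available. Suppose, however, that $\cC$ is already defined by a function $f$ satisfying Contraction and Coherence, and that $\cC$ satisfies Cautious Monotonicity. The latter is automatic if $f$ satisfies Local Monotonicity on the closed sets. Following Schlechta~\cite{Schlechta} and Ben-Naim~\cite{BenNaim}, put, for closed $X$,
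\[
h(X)=\{x\in X: x\in F(Y)\mbox{ for every closed $Y$ with }x\in Y\subseteq X\}.
\]
This function satisfies Contraction and Coherence. It defines $\cC$, because $f(X)\subseteq h(X)\subseteq F(X)$. Separation is just what is needed for it to satisfy Expansion as well.

\begin{theorem}\label{the:full}
Let $\cL$ be of any size. Let $\cC$ be an operation on all sets of premises that satisfies Cautious Monotonicity and is defined by a function satisfying Contraction and Coherence. Then $\cC$ is defined by a function satisfying Contraction, Coherence and Expansion iff it satisfies {\rm (S)}.
\end{theorem}
\proof
Necessity follows from Theorem~\ref{the:sound}. Assume (S). Let $X_1$ and $X_2$ be closed, let $x\in h(X_1)\cap h(X_2)$, and let $Y$ be closed with $x\in Y\subseteq X_1\cup X_2$. Suppose that $x\notin F(Y)$. For $i=1,2$, the set
\[
Y_i=(F(Y)\cap X_i)\cup\{x\}
\]
is a closed subset of $X_i$ in which $x$ is isolated. Since $x\in h(X_i)$, the model $x$ belongs to $F(Y_i)$, and it is isolated there. By Lemma~\ref{le:iso}, $x\in F(Y_1\cup Y_2)$. But $F(Y)\subseteq Y_1\cup Y_2\subseteq Y$, so Cautious Monotonicity gives $x\in F(Y)$, a contradiction. Hence $x\in h(X_1\cup X_2)$, and $h$ satisfies Expansion on the closed sets.

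Extend $h$ to arbitrary sets by $h(Z)=Z\cap h(\cl Z)$. Closure is monotone and commutes with finite unions, so the three properties are preserved.
\QED

Unlike Theorem~\ref{the:complete}, this result does not assert that the new function can be taken to satisfy Local Monotonicity. We have not characterized the operations on all sets of premises that are defined by a function with all four properties.

\end{document}
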